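\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\U{\mathcal{U}}
\def\x{\mathbf{x}}
\def\relwt{\texttt{rel-wt}}

\begin{document}

\title{The density of weights of Reed--Muller codes\\ over arbitrary finite alphabets and abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lovett proved that the relative weights of bounded-degree polynomials over $\F_p$, in any number of variables, can accumulate only at numbers $\ell/p^k$. We show that this phenomenon needs neither a field nor uniform inputs. Let the variables be independent samples from a fixed distribution $\mu$ on a finite set. Let $f$ be a sum of functions of at most $r$ variables each, with values in an abelian group which may be infinite and may vary with $f$. For fixed $r$, every limit of the probabilities $\Pr[f\ne0]$ lies in the ring generated by the values of $\mu$ and the reciprocals of the primes that occur as orders of group elements. For uniform $\mu$, every element of this ring in $[0,1]$ is such a limit for some $r$. One consequence is that around each irrational number there is a single interval which is missed by the order-$r$ Reed--Muller codes over all finite commutative rings.

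In the original setting of a prime field and uniform inputs we also strengthen the conclusion. The set of relative weights is closed: each limit is the exact weight of a polynomial obeying the same degree bound.
\end{abstract}

\section{Introduction}

This paper concerns the numbers that can be approximated by weights of low-degree polynomials.

\begin{dfn}[Weights of Generalized Reed--Muller codes]
For a prime $p$, let $W_p(r)$ be the set of all numbers $\Pr_{\x\in\F_p^m}[f(\x)\ne0]$, where $m$ is arbitrary and $f$ is a polynomial over $\F_p$ of total degree at most $r$.
\end{dfn}

Lovett~\cite{lov} showed that every $\alpha$ not of the form $\ell/p^k$ lies in a \emph{hole} of $W_p(r)$, that is, an open interval disjoint from it. His proof uses the regularity theory of polynomials on the vector space $\F_p^m$, so it is tied to one field and to the uniform distribution. It does not cover, for example, polynomials modulo $3$ in fair bits. That case cannot be reached by simulation either, since the theorem itself forbids bounded-degree polynomials over $\F_3$ from simulating a fair bit arbitrarily well. Nor does it give holes common to infinitely many coefficient rings.

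We show that the holes come from a single property of polynomials: each term involves few variables.

\begin{dfn}[Width]
Let $\Omega$ be a finite set with at least two elements and let $A$ be an abelian group. A function $f:\Omega^m\to A$ has \emph{width at most $r$} if it is a sum of functions each depending on at most $r$ variables.
\end{dfn}

A polynomial of degree $r$ over any ring, with its variables restricted to any finite set, has width at most $r$.

\begin{dfn}[Relative weights]
Let $\mu$ be a distribution giving positive probability to each element of $\Omega$, and put
$$\relwt_\mu(f)=\Pr_{\x\sim\mu^m}[f(\x)\ne0].$$
Let $\Pi$ be a set of primes, possibly empty or infinite. An abelian group is \emph{$\Pi$-admissible} if each prime that is the order of one of its elements belongs to $\Pi$. We write $W_{\mu,\Pi}(r)$ for the set of all $\relwt_\mu(f)$, over all $m$, all $\Pi$-admissible groups $A$, and all $f:\Omega^m\to A$ of width at most $r$.
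\end{dfn}

\begin{dfn}[The ring of limits]
$R_{\mu,\Pi}$ is the subring of $\R$ generated by the numbers $\mu(a)$ for $a\in\Omega$ and $1/p$ for $p\in\Pi$.
\end{dfn}

\begin{thm}[Main theorem]\label{thm:main}
Fix $\mu$, $\Pi$ and $r$. For every $\alpha\in[0,1]\setminus R_{\mu,\Pi}$ there is $\epsilon>0$ such that
$$W_{\mu,\Pi}(r)\cap(\alpha-\epsilon,\alpha+\epsilon)=\emptyset.$$
Conversely, if $\mu$ is uniform, then every $\alpha\in[0,1]\cap R_{\mu,\Pi}$ lies in the closure of $W_{\mu,\Pi}(r')$ for some $r'$.
\end{thm}

Taking $\mu$ uniform on $\F_p$ and $\Pi=\{p\}$ recovers Lovett's theorem. For polynomials modulo $3$ in fair bits, the limits have the form $\ell/6^k$, so there is a hole around $1/5$. If $\Pi$ contains all primes then every abelian group is admissible, and $\epsilon$ is independent of the group. This gives the following.

\begin{cor}\label{cor:all}
For every $r$ and every irrational $\alpha\in[0,1]$ there is $\epsilon=\epsilon(r,\alpha)>0$ such that $|\Pr[f(\x)\ne0]-\alpha|\ge\epsilon$ for every polynomial $f$ of degree at most $r$, in both of the following settings:
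\begin{enumerate}[(a)]
\item $f$ is over any finite commutative ring $\Lambda$, and $\x$ is uniform in $\Lambda^m$;
\item $f$ is over any field, and $\x$ is uniform in $S^m$ for any nonempty finite subset $S$ of the field.
\end{enumerate}
\end{cor}

Our second theorem returns to $W_p(r)$. Lovett deduced that a limit of distributions of degree-$r$ polynomials is the distribution of a polynomial, with no control on the degree of the latter. We show that the degree need not increase.

\begin{thm}\label{thm:closed}
For every prime $p$ and every $r$, the set $W_p(r)$ is closed. More generally, for every $h$, the set of joint distributions of $h$-tuples of polynomials over $\F_p$ of degree at most $r$, on a uniform input of arbitrary length, is closed.
\end{thm}

So every number outside $W_p(r)$ lies in a hole, including those of the form $\ell/p^k$. The sets $W_{\mu,\Pi}(r)$ need not be closed. With fair bits all weights are dyadic, while the weight of $x_1+\dots+x_m$ modulo $3$ tends to $2/3$.

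Our proofs use an ultrafilter and give no explicit value of $\epsilon$.

\subsection{Related work}

The proof in~\cite{lov} rests on theorems of Green and Tao~\cite{gt} and Kaufman and Lovett~\cite{kl}. Khodabandeh and Shinkar~\cite{ks} recently proved the case $p=2$ of Lovett's theorem again, applied it to sampling lower bounds, and asked for a description of $W_2(r)$.

Two works are closest to our general setting. Gowers and Karam~\cite{gk} proved that high-rank polynomials over $\F_p$ of degree less than $p$ are equidistributed on restricted alphabets. Eberhard~\cite{eb} proved that the biases of multiaffine maps of finite abelian groups, of fixed arity and with zero constant term, have only algebraic limit points. Group-valued functions of bounded width were studied as codes by Amireddy, Srinivasan and Sudan~\cite{ass}, who call the width the junta-degree.

The idea behind Theorem~\ref{thm:closed} is to substitute simple polynomials into a regular decomposition without raising the degree. It is due to Bhattacharyya, Fischer, Hatami, Hatami and Lovett~\cite{bfhhl}, who work with non-classical polynomials on $\F_p^m$. Their theory should give another route to that theorem, although I know of no earlier statement of it.

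The proof of our main lemma borrows several ideas. Choosing independent generators in an ultraproduct follows Erman, Sam and Snowden~\cite{ess}. Differentiating an equation of least degree follows Draisma~\cite{dr} and Bik, Draisma and Eggermont~\cite{bde}. Divided powers and their binomial lifts appear in Tao and Ziegler~\cite{tz}. Decoupling along disjoint sets of coordinates is as in~\cite{gk}. Apart from textbook facts, we use two results without proof: an anti-concentration bound for real polynomials (Lemma~\ref{lem:anti}) and the relation between bias and partition rank of multilinear forms (Lemma~\ref{lem:prank}).

\subsection{Organization}
Section~\ref{sec:thm} states the main lemma and derives Theorem~\ref{thm:main}, Corollary~\ref{cor:all} and Theorem~\ref{thm:closed} from it. Section~\ref{sec:lemma} proves the lemma, and Section~\ref{sec:open} lists open problems.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:closed}}\label{sec:thm}

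Identify $\Omega$ with $\{0,\dots,s-1\}$. Write $[m]=\{1,\dots,m\}$ and $\chi(t)=e^{2\pi it}$.

A \emph{monomial} $\sigma$ is a finite set of pairs $(i,a)$ with $a\in[s-1]$ and with distinct \emph{coordinates} $i$. Its \emph{width} is $|\sigma|$ and its \emph{degree} is $\sum_{(i,a)\in\sigma}a$. Put
$$\phi_\sigma(\x)=\prod_{(i,a)\in\sigma}\binom{x_i}{a}.$$
The matrix $\left(\binom xa\right)_{0\le x,a<s}$ is unitriangular. Hence each $f:\Omega^m\to A$ has a unique expansion $f=\sum_\sigma c_\sigma\phi_\sigma$ with $c_\sigma\in A$, and $f$ has width at most $r$ exactly when $c_\sigma=0$ for all $|\sigma|>r$. The \emph{degree} of $f$ is the largest degree of a monomial in its expansion. It lies between the width and $s-1$ times the width. Since $\binom xa$ vanishes on $\Omega$ for $a\ge s$, an integer-valued function has degree at most $D$ exactly when it is the restriction of a rational polynomial of total degree at most $D$. We call a rational polynomial \emph{integral} if it takes integer values at all integer points.

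Fix a nonprincipal ultrafilter $\U$ on $\N$. ``Almost all $k$'' means all $k$ in some member of $\U$, and limits in $k$ are taken along $\U$. Given a sequence $(m_k)$, let $I$ be the ultraproduct of the sets $[m_k]$. Its elements are sequences $i_k\in[m_k]$, identified when they agree for almost all $k$. A finite set $J\subseteq I$ thus names $|J|$ distinct coordinates for almost all $k$, and $\x_J$ denotes the corresponding variables. Likewise, a monomial of width $d$ with coordinates in $I$ is the same as a sequence of monomials of width $d$, up to agreement for almost all $k$.

The main lemma says that, in the limit, a bounded-degree function modulo $n$ behaves like a fixed polynomial in finitely many samples of $\mu$ and finitely many fair dice.

\begin{lemma}\label{lem:main}
Let $n\ge2$, and let $f_k:\Omega^{m_k}\to\Z^h$ have degree at most $D$. There are integers $j,c,b$ and an $h$-tuple $\Gamma$ of integral polynomials in $j+c$ variables, of total degree at most $D$, with the following property. The distribution of $f_k(\x)\bmod n$, for $\x\sim\mu^{m_k}$, converges along $\U$ to that of
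$$\Gamma(z,u)\bmod n,$$
where $z\sim\mu^j$ and, independently, $u$ is uniform in $\{0,\dots,n^b-1\}^c$.
\end{lemma}

To pass from a fixed modulus to arbitrary groups we use anti-concentration.

\begin{lemma}[Razborov and Viola~\cite{rv}; see also~\cite{mnv}]\label{lem:anti}
For every $d\ge1$ and $\eta>0$ there is $L$ such that the following holds. If a real multilinear polynomial of degree $d$ has $L$ nonzero terms of degree $d$ on pairwise disjoint sets of variables, then it vanishes on at most an $\eta$ fraction of $\{0,1\}^m$.
\end{lemma}

\begin{claim}\label{claim:anti}
Let $g:\Omega^m\to\R$ have width $d\ge1$. Suppose that $L$ monomials of width $d$, with pairwise disjoint sets of coordinates, have nonzero coefficients in $g$. Then $\Pr_{\x\sim\mu^m}[g(\x)=0]\le\eta_{\mu,d}(L)$, where $\eta_{\mu,d}(L)\to0$ as $L\to\infty$.
\end{claim}

\begin{proof}
Let $S$ be one of the $L$ coordinate sets, and let $g_S$ be the sum of the terms of $g$ whose coordinate set is exactly $S$. Since $g_S\ne0$, there is a point $(a_i)_{i\in S}$ with $g_S(a)\ne0$, and necessarily every $a_i\ne0$.

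Sample $\x$ as follows. Mark each coordinate of these $L$ sets independently with probability $2\min\mu$. For marked $i$ set $x_i=a_iy_i$, where $y_i$ is a fair bit. Draw every other $x_i$ from the distribution that makes its overall law equal to $\mu$. Given the marks and the unmarked values, $g$ is a multilinear polynomial of degree at most $d$ in the $y_i$. If all of $S$ is marked, the coefficient of $\prod_{i\in S}y_i$ is $g_S(a)\ne0$. The number of fully marked sets is binomial with parameters $L$ and $(2\min\mu)^d$, so the claim follows from Lemma~\ref{lem:anti}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $R=R_{\mu,\Pi}$. For the first assertion it suffices to show that
\begin{equation}\label{eq:goal}
\lim_k\Pr[f_k=0]\in R
\end{equation}
for every sequence $f_k:\Omega^{m_k}\to A_k$ of width at most $r$ with $\Pi$-admissible $A_k$. We prove by induction on $d$ that \eqref{eq:goal} holds whenever there is an integer $n\ge1$ such that $nf_k$ has width at most $d$ for almost all $k$. The case $d=r$, $n=1$ is what we need.

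\medskip\noindent\emph{The case $d=0$.} Here $nf_k$ is constant. If the constant is nonzero for almost all $k$, the limit is $0$. Otherwise the values of $f_k$ generate a finite group of exponent dividing $n$. This exponent is the same for almost all $k$, and we rename it $n$. Its prime factors lie in $\Pi$, so $1/n\in R$. If $n=1$ the limit is $1$.

For $n\ge2$, embed the finite group in $(\Z/n)^{N_k}$, let $f_{k,l}$ be the components of $f_k$, and put
$$g_k(\x,y)=\sum_{l=1}^{N_k}y_lf_{k,l}(\x)\in\Z/n,$$
with $y$ uniform in $(\Z/n)^{N_k}$. Averaging over $y$ gives $\Pr[f_k=0]=\E\,\chi(g_k/n)$.

Add dummy variables and pair $x_i$ with $y_i$. Then $g_k$ has width at most $r+1$ over the alphabet $\Omega\times\Z/n$, whose letter probabilities $\mu(a)/n$ lie in $R$. Lift the coefficients of $g_k$ to integers and apply Lemma~\ref{lem:main} over this alphabet. It shows that $q_t=\lim_k\Pr[g_k=t]$ lies in $R$ for each $t\in\Z/n$. Multiplying $y$ by a unit shows that $q_t$ depends only on the order of $t$. The primitive roots of unity of a given order sum to an integer, so
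$$\lim_k\Pr[f_k=0]=\sum_tq_t\,\chi(t/n)\in R.$$

\medskip\noindent\emph{The case $d\ge1$.} The coefficients of the functions $nf_k$ give each monomial $\sigma$ over $I$ a coefficient $c_\sigma$ in the ultraproduct $A$ of the groups $A_k$. Call $\sigma$ \emph{wild} if $|\sigma|=d$ and $c_\sigma$ has infinite order.

Suppose first that for every $L$ there are $L$ wild monomials with pairwise disjoint coordinate sets. Fix such a family and let $X\subseteq I$ be its set of coordinates. For each $k$, fix the variables outside $X$ so as to maximize the conditional probability that $nf_k=0$. These restrictions define a function $g:\Omega^X\to A$, and since $\Omega^X$ is finite,
$$\lim_k\Pr[f_k=0]\le\Pr[g=0].$$
The function $g$ has width $d$, and the $L$ monomials keep their coefficients in $g$. The values of $g$ generate a finitely generated abelian group, which has a homomorphism to $\R$ whose kernel is its torsion subgroup. Composing $g$ with it and applying Claim~\ref{claim:anti} gives $\Pr[g=0]\le\eta_{\mu,d}(L)$. As $L$ is arbitrary, the limit in \eqref{eq:goal} is $0$.

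Otherwise, a maximal disjoint family gives a finite set $J\subseteq I$ meeting every wild monomial. For each $k$, among the monomials of width $d$ avoiding $J$ (if there are any), choose one whose coefficient in $nf_k$ has the largest order, possibly infinite. The resulting monomial over $I$ is not wild. So these largest orders are at most some fixed integer $n'$ for almost all $k$. Every term of width $d$ in $n'!\,nf_k$ therefore meets $J$. After fixing $\x_J=z$, the function $n'!\,nf_k$ has width at most $d-1$. By induction $\lim_k\Pr[f_k=0\mid\x_J=z]\in R$ for each $z$. Since $\Pr[\x_J=z]\in R$, we obtain \eqref{eq:goal}.

\medskip\noindent\emph{The converse.} Let $\mu$ be uniform. Constant functions give the weights $0$ and $1$, so let $\alpha\in R\cap(0,1)$. By partial fractions there are a finite set $P\subseteq\Pi$ and an integer $a\ge1$ such that, for all large $j$,
$$s^j\alpha=N+\sum_{p\in P}\frac{\ell_p}{p^a}$$
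for some integers $N$ and $0\le\ell_p<p^a$. Fix $j$ so large that $0\le N\le s^j-|P|$.

For $p\in P$ take a function $\F_p^a\to\F_p$ with exactly $\ell_p$ nonzero values. It is a polynomial of degree at most $a(p-1)$. Substitute for its arguments $a$ disjoint sums of $L$ variables each. As $L\to\infty$ these sums become uniform modulo $p$, so the weight of the resulting function $g_p$ tends to $\ell_p/p^a$.

Define $f$, with values in $\Z\times\prod_{p\in P}\F_p$, using $j$ further variables as a selector. For $N$ selector values it is a nonzero constant. For one further value for each $p\in P$ it equals $g_p$, and for the rest it is zero. Its width is bounded independently of $L$, and its weight tends to $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\Pi$ be the set of all primes, so that $R_{\mu,\Pi}=\Q$ for uniform $\mu$.

For (a), substitute $x_i=\sum_{a\in\Lambda}\sum_{l=1}^La\,y_{i,a,l}$ with fair bits $y_{i,a,l}$. The result has width at most $r$ on the Boolean cube. As $L\to\infty$ each $x_i$ becomes uniform in $\Lambda$, since the expectation of every nontrivial additive character tends to $0$. So the weight of $f$ lies in the closure of $W_{\mu,\Pi}(r)$ for $\mu$ uniform on $\{0,1\}$. This closed set does not depend on $\Lambda$ and does not contain $\alpha$.

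For (b), the Schwartz--Zippel lemma shows that the weight is $0$ or at least $1-r/|S|$. So only finitely many sizes $|S|$ matter. The size $1$ is trivial, and Theorem~\ref{thm:main} applies to each of the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Take a sequence of $h$-tuples of degree at most $r$ whose distributions converge. Lift their coefficients to integers and apply Lemma~\ref{lem:main} with $s=n=p$, $D=r$ and $\mu$ uniform. The limit is the distribution of $\Gamma(z,u)\bmod p$. The entries of $z$ and the base-$p$ digits of the entries of $u$ are $j+bc$ independent uniform elements of $\F_p$.

An integral polynomial of degree at most $r$ is an integer combination of products $\prod_i\binom{t_i}{\kappa_i}$ with $\sum_i\kappa_i\le r$. If $t$ and $\kappa$ have base-$p$ digits $t^{(l)}$ and $\kappa^{(l)}$, Lucas' theorem gives
$$\binom t\kappa\equiv\prod_l\binom{t^{(l)}}{\kappa^{(l)}}\pmod p.$$
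The right side is a polynomial over $\F_p$ in the digits of $t$, of degree at most $\sum_l\kappa^{(l)}\le\kappa$. Hence $\Gamma(z,u)\bmod p$ is an $h$-tuple of polynomials over $\F_p$ of degree at most $r$ in $j+bc$ uniform variables. So the set of distributions is compact, and $W_p(r)$ is a continuous image of this set for $h=1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

For each prime we choose a family of generators. We show that they express every bounded-degree function (Lemma~\ref{lem:generate}), that they satisfy no algebraic relation (Lemma~\ref{lem:indep}), and that they are therefore equidistributed (Lemma~\ref{lem:equi}). The sequence $(m_k)$ is fixed throughout, and we usually omit the index $k$. Until Lemma~\ref{lem:equi} we also fix a prime $p$.

\begin{dfn}[Forms]
For $d\ge1$, a \emph{form of width $d$} is a sequence $T=(T_k)$, where $T_k$ assigns an element of $\F_p$ to each monomial of width $d$ over $[m_k]$. Sequences agreeing for almost all $k$ are identified. A form is \emph{homogeneous of degree $D$} if it is supported on monomials of degree $D$. Its \emph{lift} $\widetilde T$ is the sequence of integer-valued functions $\sum_\sigma T_k(\sigma)\phi_\sigma$, with coefficients taken in $\{0,\dots,p-1\}$.
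\end{dfn}

A form has a value $T(\sigma)\in\F_p$ at each monomial $\sigma$ of width $d$ over $I$, and these values determine it. Every form is a finite sum of homogeneous ones.

\begin{dfn}[Divided products]
Let $H_1,\dots,H_t$ be forms of widths $d_1,\dots,d_t$. Let $\kappa_1,\dots,\kappa_t$ be positive integers and let $d=\sum_l\kappa_ld_l$. Define a form of width $d$ by
\begin{equation}\label{eq:divided}
H^{[\kappa]}(\sigma)=\sum\ \prod_BH_{\ell(B)}(B).
\end{equation}
The sum runs over the unordered partitions of $\sigma$ into blocks $B$ carrying labels $\ell(B)\in[t]$, in which exactly $\kappa_l$ blocks have label $l$ and each of these has size $d_l$.
\end{dfn}

If the $H_l$ are homogeneous of degrees $D_l$, then $H^{[\kappa]}$ is homogeneous of degree $\sum_l\kappa_lD_l$. In this case the integer-valued function
\begin{equation}\label{eq:binom}
\prod_l\binom{\widetilde H_l}{\kappa_l}
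\end{equation}
has width at most $d$ and degree at most $\sum_l\kappa_lD_l$, and its coefficients of width $d$ reduce modulo $p$ to $H^{[\kappa]}$. Indeed, over $\Q$ it differs from $\prod_l\widetilde H_l^{\kappa_l}/\kappa_l!$ by a function of width less than $d$. Moreover $\phi_\sigma\phi_\tau=\phi_{\sigma\cup\tau}$ if $\sigma$ and $\tau$ share no coordinate, and otherwise $\phi_\sigma\phi_\tau$ has width less than $|\sigma|+|\tau|$.

\begin{dfn}[Decomposable forms and generators]
Let $\D_1$ be the space of forms of width $1$ that are nonzero on only finitely many monomials over $I$. For $d\ge2$, let $\D_d$ be the span of the divided products of width $d$ of homogeneous forms of widths less than $d$. Elements of $\D_d$ are called \emph{decomposable}. Choose a set $\G_d$ of homogeneous forms which is a basis for the forms of width $d$ modulo $\D_d$. Its elements are the \emph{generators} of width $d$.
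\end{dfn}

\begin{claim}\label{claim:finite}
A form $T$ which vanishes on all monomials avoiding a finite set $J\subseteq I$ is decomposable.
\end{claim}

\begin{proof}
For width $1$ this is the definition. Otherwise let $J=\{i_1,\dots,i_t\}$, and let $Z_{l,a}$ be the indicator of the monomial $\{(i_l,a)\}$. Put $S_{l,a}(\tau)=T(\tau\cup\{(i_l,a)\})$ if $\tau$ avoids $i_1,\dots,i_l$, and $S_{l,a}(\tau)=0$ otherwise. Then $T$ is the sum over $l$ and $a$ of the products \eqref{eq:divided} of $Z_{l,a}$ and $S_{l,a}$ with $\kappa=(1,1)$. These products are bilinear, so we may split each $S_{l,a}$ into homogeneous parts.
\end{proof}

\begin{lemma}\label{lem:generate}
Let $f_k:\Omega^{m_k}\to\Z$ have degree at most $D$, and let $b\ge0$. There is an integral polynomial $\Gamma$ of total degree at most $D$, independent of $k$, such that
$$f\equiv\Gamma(y_1,\dots,y_c)\pmod{p^b}$$
identically for almost all $k$, where each $y_l$ is a variable $x_i$ with $i\in I$ or the lift of a generator.
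\end{lemma}

\begin{proof}
We use induction on a bound $d$ for the width of $f$, for all $D$ and $b$ at once, and for fixed $d$ we use induction on $b$. The case $b=0$ is trivial. If $d=0$ then $f_k$ is a constant, whose residue modulo $p^b$ is the same for almost all $k$.

Let $d,b\ge1$. The coefficients of width $d$ in $f$, reduced modulo $p$, define a form. Write it as a linear combination of generators and of the homogeneous forms spanning $\D_d$. By taking homogeneous parts, we may use only those of degree at most $D$. Replace each generator by its lift and each divided product by \eqref{eq:binom}. For $d=1$, replace the indicator of $\{(i,a)\}$ by $\binom{x_i}a$. We obtain
$$f=g+f'+pf'',$$
where $g$ is a fixed integer combination of these functions, $f'$ has width less than $d$, and $f''$ has width at most $d$. Both $f'$ and $f''$ are integer-valued of degree at most $D$. The two inductions handle $f'$ and $pf''$.

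In $g$, only the terms \eqref{eq:binom} need an argument. Each $H_l$ has width less than $d$. By induction $\widetilde H_l\equiv\Gamma_l(y)\pmod{p^{b+d}}$ with $\deg\Gamma_l\le D_l$. For $\kappa\le d$ the exponent of $p$ in $\kappa!$ is at most $d$, so $\binom t\kappa\bmod p^b$ depends only on $t\bmod p^{b+d}$. Thus \eqref{eq:binom} is congruent modulo $p^b$ to $\prod_l\binom{\Gamma_l(y)}{\kappa_l}$. This is an integral polynomial in $y$ of degree at most $\sum_l\kappa_lD_l\le D$.
\end{proof}

Next we evaluate forms on vectors. Let $K$ be the algebraic closure of $\F_p$.

\begin{dfn}[Free tuples]
A \emph{vector} is a finitely supported function $v:I\times[s-1]\to K$. Its coordinates are the $i\in I$ occurring in its support. For finite $J\subseteq I$, a tuple of vectors is \emph{$J$-free} if no two of them share a coordinate and none has a coordinate in $J$. For such a $d$-tuple and a form $T$ of width $d$, put
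$$T(v_1,\dots,v_d)=\sum_{\omega_l\in\operatorname{supp}v_l}v_1(\omega_1)\cdots v_d(\omega_d)\,T(\{\omega_1,\dots,\omega_d\}).$$
\end{dfn}

This expression is symmetric and multilinear. We write $T(v_B)$ for its value on $(v_l)_{l\in B}$. Formula \eqref{eq:divided} remains valid for vectors, with partitions of $[d]$ in place of partitions of $\sigma$. Induction on $d$ now gives the following fact.
\begin{quote}
$(*)$ For every form $T$ of width $d$ there is a finite $J$ such that, on $J$-free tuples, $T(v_1,\dots,v_d)$ is a fixed linear combination of products $\prod_{B\in\pi}G_B(v_B)$, where $\pi$ is a partition of $[d]$ and $G_B\in\G_{|B|}$.
\end{quote}

\begin{lemma}\label{lem:indep}
For every $N$ and every finite $J\subseteq I$, the functions $v\mapsto G(v_B)$ on $J$-free $N$-tuples, where $\emptyset\ne B\subseteq[N]$ and $G\in\G_{|B|}$, satisfy no nonzero polynomial relation over $K$.
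\end{lemma}

\begin{proof}
We show by induction on $d$, for all $N$ and $J$, that there is no relation among the functions with $|B|\le d$. For $d=0$ this is trivial. Suppose that $F$ is a nonzero relation of least total degree, in variables $t_{G,B}$ with $|B|\le d$. It is not constant. If all its partial derivatives were zero, it would be the $p$-th power of a relation of lower degree.

Among the variables $t_{G,B}$ with nonzero partial derivative, choose one for which $e=|B|$ is largest. After renumbering, $B=[e]$. By minimality this derivative is not a relation, so it is nonzero at some $J$-free tuple $u$. For $G\in\G_e$ let $\beta_G$ be the value of $\partial F/\partial t_{G,[e]}$ at $u$. Only finitely many $\beta_G$ are nonzero, and at least one is.

Let $J'$ consist of $J$ and the coordinates of $u$. Take a $J'$-free tuple $(v_1,\dots,v_e)$ and $\lambda\in K^e$. Put $w_l=u_l+\lambda_lv_l$ for $l\le e$ and $w_l=u_l$ for $l>e$. The tuple $w$ is $J$-free, and
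\begin{equation}\label{eq:increment}
G(w_B)-G(u_B)=\sum_{\emptyset\ne C\subseteq B\cap[e]}\Big(\prod_{l\in C}\lambda_l\Big)\,G(v_C,u_{B\setminus C}).
\end{equation}
Since $K$ is infinite, the value of $F$ at $w$ is the zero polynomial in $\lambda$. Expand $F$ in the increments \eqref{eq:increment} and take the coefficient of $\lambda_1\cdots\lambda_e$.

The terms linear in the increments contribute $\sum_G\beta_GG(v_1,\dots,v_e)$. Indeed, they require $B\supseteq[e]$, and the derivatives with $|B|>e$ are zero. The remaining terms contribute a linear combination, with coefficients independent of $v$, of products of factors $G(v_C,u_{B\setminus C})$ in which the sets $C$ partition $[e]$ into at least two blocks. As a function of $v_C$, each factor is a fixed $K$-linear combination of forms of width $|C|<e$. These are the forms $\tau\mapsto G(\tau\cup\rho)$ for fixed monomials $\rho$ with coordinates in $J'$, extended by zero when $\tau$ and $\rho$ share a coordinate.

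Apply $(*)$ to these finitely many forms, enlarging $J'$ as needed. On all $J'$-free $e$-tuples we get
\begin{equation}\label{eq:expand}
\sum_{G\in\G_e}\beta_G\,G(v_1,\dots,v_e)=\sum_{\pi,(G_C)}a_{\pi,(G_C)}\prod_{C\in\pi}G_C(v_C).
\end{equation}
Here the sum on the right is finite, $\pi$ runs over partitions of $[e]$ with at least two blocks, $G_C\in\G_{|C|}$, and the coefficients lie in $K$.

The products on the right are distinct monomials in functions of widths less than $d$. By induction they are linearly independent. The left side is symmetric in $v_1,\dots,v_e$, so the coefficients $a_{\pi,(G_C)}$ are invariant under permutations of $[e]$. An orbit of labelled partitions is determined by the multiplicities of the labels, and the sum over an orbit is a divided product \eqref{eq:divided}. Thus the right side of \eqref{eq:expand} is a $K$-linear combination of decomposable forms. For $e=1$ it is the empty sum.

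Evaluate \eqref{eq:expand} on unit vectors, where all forms take values in $\F_p$, and apply an $\F_p$-linear map $K\to\F_p$ that does not kill every $\beta_G$. We find that a nontrivial $\F_p$-linear combination of $\G_e$ agrees with a decomposable form on all monomials avoiding $J'$. By Claim~\ref{claim:finite} this combination is decomposable, contrary to the choice of $\G_e$.
\end{proof}

We now turn algebraic independence into statistical independence.

\begin{dfn}[Bias and partition rank]
The \emph{bias} of a $d$-linear map $T:V_1\times\dots\times V_d\to\F_p$ on finite-dimensional $\F_p$-spaces is $\E\,\chi(T(w_1,\dots,w_d)/p)$, for independent uniform $w_l\in V_l$. Over any field, the \emph{partition rank} of a scalar-valued $d$-linear map with $d\ge2$ is the least number of terms needed to write it as a sum of products $T'(w_B)\,T''(w_{[d]\setminus B})$. Here $T'$ and $T''$ are multilinear, and the set $\emptyset\ne B\subsetneq[d]$ may vary between terms.
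\end{dfn}

With the other arguments fixed, the average over $w_l$ is $1$ if the resulting linear map on $V_l$ vanishes, and $0$ otherwise. So the bias lies in $[0,1]$, and it does not decrease when the $V_l$ are replaced by subspaces.

\begin{lemma}[Bhowmick and Lovett~\cite{bl}, Janzer~\cite{jan}, Mili\'cevi\'c~\cite{mil}]\label{lem:prank}
For every prime $p$, $d\ge2$ and $\eta>0$ there is $C$ such that every $d$-linear map over $\F_p$ of bias at least $\eta$ has partition rank at most $C$.
\end{lemma}

Let $T$ be a form of width $d$ and let $X_1,\dots,X_d\subseteq I$ be disjoint finite sets. We write $T[X_1,\dots,X_d]$ for the $d$-linear map which $T$ defines on $\prod_l\F_p^{X_l\times[s-1]}$.

\begin{claim}\label{claim:witness}
Let $T$ be a nontrivial $\F_p$-linear combination of $\G_d$, and let $\eta>0$. There is $M$ such that, for every finite $J\subseteq I$, there are disjoint sets $X_1,\dots,X_d\subseteq I\setminus J$ of total size at most $M$ for which $T[X_1,\dots,X_d]$ has bias less than $\eta$.
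\end{claim}

\begin{proof}
If $d=1$ then $T$ has infinite support, and a single coordinate gives bias $0$.

Let $d\ge2$, take $C$ from Lemma~\ref{lem:prank}, and fix $N>2C$. The $d$-linear maps on $(K^N)^d$ of partition rank at most $C$ are covered by finitely many polynomial images of spaces of dimension at most $2CN^{d-1}<N^d$. So some nonzero polynomial $\Phi$ in the $N^d$ entries vanishes on all of them.

Consider $J$-free tuples $(v_{l,a})_{l\in[d],a\in[N]}$, and the array with entries $T(v_{1,a_1},\dots,v_{d,a_d})$. Its entries are nontrivial linear combinations of disjoint sets of the functions in Lemma~\ref{lem:indep}. They are therefore algebraically independent, and $\Phi$ is nonzero on the array of some tuple.

Keep the supports of this tuple fixed. The value of $\Phi$ is then a nonzero polynomial, of degree at most $M=d\deg\Phi$, in the entries of the vectors. Choose one of its terms, and set to zero every entry not occurring in that term. The polynomial remains nonzero. Hence there is a $J$-free tuple with at most $M$ nonzero entries in total whose array has partition rank greater than $C$.

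Let $X_l$ be the set of coordinates of $v_{l,1},\dots,v_{l,N}$. Partition rank does not increase under extension of scalars or under linear substitutions in the arguments. So $T[X_1,\dots,X_d]$ has partition rank greater than $C$, and its bias is less than $\eta$.
\end{proof}

The next lemma involves several primes, each with its own generators.

\begin{lemma}\label{lem:equi}
Let $P$ be a finite set of primes, and for $p\in P$ let $\mathcal H_p$ be a finite set of generators for the prime $p$. Let $b\ge1$, let $J\subseteq I$ be finite, and let $z\in\Omega^J$. For $\x\sim\mu^{m_k}$ conditioned on $\x_J=z$, the joint distribution of
$$\big(\widetilde G(\x)\bmod p^b\big)_{p\in P,\ G\in\mathcal H_p}$$
converges along $\U$ to the uniform distribution.
\end{lemma}

\begin{proof}
Let $Q=\sum_{p,G}\theta_{p,G}\widetilde G$, where $\theta_{p,G}\in p^{-b}\Z/\Z$ are not all zero. By Fourier inversion it suffices to show that $\E[\chi(Q)\mid\x_J=z]\to0$.

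Put $n=\prod_{p\in P}p^b$, and let $d$ be the largest width of a generator with $\theta_{p,G}\ne0$. Then $Q$ has width at most $d$. Let $\Theta$ be its array of coefficients of width $d$, which lie in $\frac1n\Z/\Z$. The tuple of those $\theta_{p,G}$ for which $G$ has width $d$ is a nonzero element of a finite group. So its multiple by some integer $t$ has prime order, say $p$. It follows that $t\Theta=T/p$, where $T$ is a nontrivial $\F_p$-linear combination of the generators of width $d$ for this prime $p$.

Fix $\eta>0$ and $L$. Applying Claim~\ref{claim:witness} repeatedly, we find $L$ tuples $(X_1^q,\dots,X_d^q)$, for $q\in[L]$, which we call witnesses. They are disjoint from one another and from $J$, each has at most $M$ coordinates, and on each the bias of $T$ is less than $\eta$. Here $M$ does not depend on $L$. Put $X_l=\bigcup_qX_l^q$. Only finitely many coordinates are involved, so all of this holds for $T_k$ for almost all $k$. Fix such a $k$, and fix arbitrary values for all variables outside $X_1\cup\dots\cup X_d$.

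Let $\x'$ be an independent copy of the remaining variables, and put $\xi_l(i,a)=\binom{x_i}a-\binom{x_i'}a$ for $i\in X_l$ and $a\in[s-1]$. Applying Cauchy--Schwarz once for each set $X_l$ gives
\begin{equation}\label{eq:box}
|\E\,\chi(Q)|^{2^d}\le\E\,\chi\big(\Theta(\xi_1,\dots,\xi_d)\big).
\end{equation}
Indeed, in the resulting alternating sum of $2^d$ values of $Q$, every monomial missing some $X_l$ cancels. The surviving monomials have exactly one coordinate in each $X_l$.

We next replace the $\xi_l$ by vectors that are uniform on random sets of coordinates. If $\psi_1,\dots,\psi_{s-1}\in\frac1n\Z/\Z$ are not all zero, then $\sum_a\psi_a\binom xa$ is not constant on $\Omega$. Since $\mu$ is positive everywhere, there is $\gamma=\gamma(\mu,n)\in(0,1)$ such that
$$\Big|\E_{x\sim\mu}\,\chi\Big(\sum_a\psi_a\binom xa\Big)\Big|^2\le\gamma$$
for all such choices. Let $Y_l\subseteq X_l$ contain each coordinate independently with probability $1-\gamma$. Let $w_l$ be uniform in $\F_p^{Y_l\times[s-1]}$, extended by zero, independently for each $l$.

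Let $\psi$ be a linear map with coefficients in $\frac1n\Z/\Z$ indexed by $X_l\times[s-1]$, and let $|\psi|$ be the number of coordinates $i\in X_l$ at which it has a nonzero coefficient. Independence of the coordinates gives
$$0\le\E\,\chi(\psi(\xi_l))\le\gamma^{|\psi|}.$$
If the coefficients lie in $\frac1p\Z/\Z$, then also
$$\E\,\chi(\psi(w_l))=\gamma^{|\psi|},$$
since the left side is the probability that $Y_l$ misses these $|\psi|$ coordinates.

Fix $\xi_2,\dots,\xi_d$ and take $\psi=\Theta(\,\cdot\,,\xi_2,\dots,\xi_d)$. Since $|t\psi|\le|\psi|$, we have $\E\,\chi(\psi(\xi_1))\le\E\,\chi((t\psi)(w_1))$. Averaging, and then replacing $\xi_2,\dots,\xi_d$ in turn by the same two formulas, we obtain
$$\E\,\chi\big(\Theta(\xi_1,\dots,\xi_d)\big)\le\E\,\chi\big(T(w_1,\xi_2,\dots,\xi_d)/p\big)\le\dots\le\E\,\chi\big(T(w_1,\dots,w_d)/p\big).$$
The last quantity is the expected bias of $T[Y_1,\dots,Y_d]$. This bias is less than $\eta$ whenever the sets $Y_l$ retain all coordinates of some witness. The witnesses are retained independently, each with probability at least $(1-\gamma)^M$. Together with \eqref{eq:box}, this gives
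$$|\E\,\chi(Q)|^{2^d}\le\eta+\big(1-(1-\gamma)^M\big)^L.$$
The bound holds for every choice of the fixed variables, so it also holds for the expectation conditioned only on $\x_J=z$. Take the limit in $k$, then let $L\to\infty$, and finally let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $n=\prod_{p\in P}p^{a_p}$. Apply Lemma~\ref{lem:generate} to each component of $f$ and each $p\in P$. We obtain a finite set $J\subseteq I$, finite sets $\mathcal H_p$ of generators, and $h$-tuples $\Gamma_p$ of integral polynomials of degree at most $D$, such that for almost all $k$
$$f\equiv\Gamma_p\big(\x_J,(\widetilde G)_{G\in\mathcal H_p}\big)\pmod{p^{a_p}}.$$
By clearing denominators, we can choose $b\ge1$ so that each $\Gamma_p\bmod p^{a_p}$ depends only on its arguments modulo $p^b$.

Let $\epsilon_p$ be an integer congruent to $1$ modulo $p^{a_p}$ and to $0$ modulo $n/p^{a_p}$. Using a separate list of variables $u_p$ for each prime, put
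$$\Gamma(z,u)=\sum_{p\in P}\epsilon_p\,\Gamma_p(z,u_p).$$
This is a tuple of integral polynomials of degree at most $D$. We have $f\equiv\Gamma(z,u)\pmod n$ whenever $z=\x_J$ and $u_p\equiv(\widetilde G(\x))_{G\in\mathcal H_p}\pmod{p^b}$ for all $p\in P$.

The variables $\x_J$ have law $\mu^{|J|}$. By Lemma~\ref{lem:equi}, the residues of the generators are in the limit jointly uniform and independent of $\x_J$. A uniform element of $\{0,\dots,n^b-1\}$ is uniform modulo each $p^b$, and the lemma follows.
\end{proof}

\section{Open problems}\label{sec:open}

Theorem~\ref{thm:closed} is proved only for prime fields. Our argument does not track the degree over an extension field, and it would be interesting to know whether the weights of Reed--Muller codes of a fixed order form a closed set over every finite field and every finite commutative ring.

A related question is whether $W_{\mu,\Pi}(r)$ is closed when $\mu$ is uniform and every prime in $\Pi$ divides $|\Omega|$. Our reduction from arbitrary groups to cyclic ones raises the width by one, so it does not decide this.

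Finally, one would like an explicit lower bound on $\epsilon$ in Corollary~\ref{cor:all}, in terms of $r$ and the rational approximations of $\alpha$.

\end{document}
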